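# Warm-Start Multiplies the Effective Number of Hyperparameters by log(κ/K)

Claude

*Autonomous unpublished manuscript*

| | Stability constant in the source note | Worst-case generalization gap |
|---|---|---|
| Cold-start | $\mathcal O\big((1+\alpha_x\widetilde L)^T/m\big)$ | $\mathcal O\big(\frac{\nu}{\mu}MR\sqrt{d/m}\big)$ |
| Warm-start | $\mathcal O\big(((1+\alpha_yL)^K+\alpha_x\widetilde L)^T/m\big)$ | $\Theta\big(\frac{\nu}{\mu}MR\sqrt{d\log(\kappa/K)/m}\big)$ |

Table 1. Tuning $d$ hyperparameters on $m$ validation points, in the regime of Corollary 3.6. Here $\widetilde L$ is the Lipschitz constant of the hypergradient.

| Direct Gaussian comparison | Worst case (Corollary 3.7) |
|---|---|
| $\mathcal O(T^{3/2}\sqrt d)$ | $\Theta(T\sqrt{d\log T})$ |

Table 2. Gaussian width of the set reached by $T$ nonexpansive steps, each with $d\ge\log T$ parameters.

## 1. Outlines

- Section 2 poses the question and summarizes the answer.
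- Section 3 states the theorems.
- Section 4 contains the proofs.
  - Tools are collected in 4.1.
  - The upper bounds are proved in 4.2–4.4.
  - The lower bounds are proved in 4.5–4.8.
- Section 5 discusses earlier work and borrowed ideas.
- Section 6 discusses what the lower bound does not cover.

## 2. Main results

The source note (see References) compares warm-start and cold-start through two upper bounds on uniform stability. Both grow exponentially with the number $T$ of outer steps, and they do not show that the strategies actually differ.

There is a structural reason to expect a difference. A cold-started model depends only on the last hyperparameter vector, which has $d$ coordinates. A warm-started model depends on the whole schedule. With $K$ inner steps and condition number $\kappa$, it remembers about $\kappa/K$ outer steps, hence $d\kappa/K$ numbers fitted to the validation set. We ask:

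> How many hyperparameters is warm-start effectively tuning?

In the worst case the answer is $d\log(\kappa/K)$, up to constants, whenever $d\ge\log(\kappa/K)$. The upper bound holds for every outer rule, horizon, inner dimension and initialization. The lower bound is attained by warm-started iterative differentiation (ITD) and approximate implicit differentiation (AID). Thus warm-start can overfit by an unbounded factor more than cold-start can on any instance. That factor is $\sqrt{\log(\kappa/K)}$, where counting parameters would give $\sqrt{\kappa/K}$.

## 3. The Theoretical Results

Let $\mathcal X\subset\mathbb R^d$ be the closed ball of radius $R$ about $0$, and let $y\in\mathbb R^{d_y}$. The training set is fixed and absorbed into the inner objective $g(x,y)$. The validation set $S=(z_1,\dots,z_m)$ is i.i.d. Put
$$f(x,y)=\frac1m\sum_{i=1}^m\ell(x,y;z_i),\qquad \mathrm{Gen}(x,y)=\mathbb E_z\ell(x,y;z)-f(x,y).$$
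Norms are Euclidean or operator norms. The letters $C,c$ denote positive universal constants, which may change between occurrences unless numbered.

**Assumption 3.1.** On $\mathcal X\times\mathbb R^{d_y}$:

a) $\ell(\cdot\,;z)$ is $M$-Lipschitz for every $z$, and $\ell$ is integrable in $z$.

b) $g(x,\cdot)$ is $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$.

c) $\|\nabla_2g(x,y)-\nabla_2g(x',y)\|\le\nu\|x-x'\|$.

Assumption 3.1 of the source note gives b) and c) with $\nu\le L$. Let $G(x,y)$ be the result of $K$ gradient steps on $g(x,\cdot)$ from $y$, with step size $\alpha_y\le1/L$.

**Algorithm 1** Bilevel tuning with an arbitrary outer rule

1. Fix $x_0\in\mathcal X$ and $y_0$.
2. For $t=0,\dots,T-1$:
   - set $y_{t+1}=G(x_t,y_t)$ (warm-start) or $y_{t+1}=G(x_t,y_0)$ (cold-start);
   - choose $x_{t+1}\in\mathcal X$, using $S$ in any way.
3. Output $(x_T,y_T)$.

ITD and AID use the rule $x_{t+1}=x_t-\alpha_x(\nabla_1f+\mathsf J_t\nabla_2f)(x_t,y_{t+1})$. ITD obtains $\mathsf J_t$ by differentiating the $K$ inner steps, and AID obtains it from a truncated Neumann series. In both cases every term of $\mathsf J_t$ has a factor $\nabla^2_{12}g(x_t,\cdot)$.

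Write $\kappa=L/\mu$. Define the *memory* $n$ and the *sensitivity* $A$ by
$$n=\min\Big\{T,\frac1{\alpha_y\mu K}\Big\},\qquad A=\alpha_y\nu Kn\le\frac\nu\mu .$$
We first record the cold-start baseline, which is a standard estimate for a Lipschitz parametric class.

**Proposition 3.2.** *Under Assumption 3.1, cold-start satisfies*
$$\mathbb E\sup_{x_0,\dots,x_T\in\mathcal X}\mathrm{Gen}(x_T,y_T)\le10(1+A)MR\sqrt{d/m}.$$

For warm-start we use an information measure. Given a finitely valued random vector $V$ and an independent standard Gaussian vector $\gamma$, let
$$I_\sigma(V)=I(V;V+\sigma\gamma),\qquad W(V)=\int_0^\infty I_\sigma(V)\,d\sigma,$$
where $I$ is mutual information.

**Theorem 3.3 (Chain rule).** *For $0\le t<T$, let $G_t:\mathcal X\times\mathbb R^{d_y}\to\mathbb R^{d_y}$ be $a_t$-Lipschitz in $x$, with $a_t>0$, and $1$-Lipschitz in $y$. Let $X_0,\dots,X_{T-1}\in\mathcal X$ be finitely valued and arbitrarily dependent. Let $Y_0$ be deterministic and $Y_{t+1}=G_t(X_t,Y_t)$. With $\bar a=\sum_ta_t$ and $N=\sum_t(a_t/\bar a)^{1/4}$,*
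$$W(Y_T)\le\bar aR\sqrt d\,\big(5+23\sqrt{\log N}\big).$$

**Theorem 3.4 (Upper bound).** *Under Assumption 3.1, warm-start satisfies*
$$\mathbb E\sup_{x_0,\dots,x_T\in\mathcal X}\mathrm{Gen}(x_T,y_T)\le C\Big(1+A\sqrt{\log(2+n)}\Big)MR\sqrt{d/m}.$$

The supremum covers every deterministic or stochastic outer rule. The next theorem shows that the logarithm is necessary.

**Theorem 3.5 (Lower bound).** *Fix $M,R,\nu,L>0$, $\mu\ge0$ and $d,K,T,m\ge1$, with $\alpha_y=1/L$, $n\ge C$ and $m\ge dn$. There are an instance satisfying Assumption 3.1, an initialization and an outer step size $\alpha_x$ for which warm-started ITD and AID stay in $\mathcal X$ and*
$$\mathbb E\,\mathrm{Gen}(x_T,y_T)\ge c\,AMR\sqrt{\frac{d\,\min\{d,\log n\}}m}.$$
*The loss is bounded and $\nabla^2g$ is Lipschitz. If $\nu^2\le\mu L$ and $M\le\nu R$, then $\nabla g$ and $\nabla\ell$ are also jointly $L$-Lipschitz, so Assumptions 3.1–3.2 of the source note hold.*

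Proposition 3.2 and Theorems 3.4–3.5 immediately give Table 1.

**Corollary 3.6.** *Let $\alpha_y=1/L$, $\nu\ge\mu>0$, $T\ge\kappa/K\ge C$, $d\ge\log(\kappa/K)$ and $m\ge d\kappa/K$. The worst-case expected gap of warm-start is*
$$\Theta\Big(\frac\nu\mu MR\sqrt{\frac{d\log(\kappa/K)}m}\Big).$$
*The expected gap of cold-start, with any number of inner steps, is at most $20\frac\nu\mu MR\sqrt{d/m}$.*

The same proofs give a statement that does not involve learning.

**Corollary 3.7.** *Let $R=1$, $T\ge C$ and $d\ge\log T$. Over all maps $G_t$ that are $1$-Lipschitz in each argument, the largest Gaussian width $\mathbb E\sup_{x_0,\dots,x_{T-1}}\langle\gamma,y_T\rangle$ of the recursion $y_{t+1}=G_t(x_t,y_t)$ is $\Theta(T\sqrt{d\log T})$.*

## 4. Proofs of Main Theoretical Results

### 4.1. Useful Lemmas

Write $\mathrm{mmse}(V|O)=\mathbb E\|V-\mathbb E[V|O]\|^2$. We use three known facts about finitely valued vectors.

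**(F1)** (Guo et al., 2005.) We have $\frac d{ds}I(V;\sqrt sV+\gamma)=\frac12\mathrm{mmse}(V|\sqrt sV+\gamma)$, and the right side is nonincreasing in $s$. Hence $I_\sigma(V)$ is nonincreasing in $\sigma$, and $\mathrm{mmse}(V|V+\sigma\gamma)\le2\sigma^2I_\sigma(V)$.

**(F2)** (Gaussian channel capacity.) We have $I_\sigma((V,V'))\le I_\sigma(V)+I_\sigma(V')$. If $V\in\mathbb R^d$ and $\|V\|\le r$, then $I_\sigma(V)\le\frac d2\log(1+\frac{r^2}{d\sigma^2})$. Integrating gives $W(V)\le\frac\pi2r\sqrt d$.

**(F3)** (Aishwarya & Li, 2024, Theorem 1.7.) If $\Psi$ is $1$-Lipschitz, then $I_\sigma(\Psi(V))\le I_\sigma(V)$.

**Lemma 4.1.** *If $V\in\mathcal X\times\mathbb R^{d_y}$ is a finitely valued function of $S$, then $\mathbb E\,\mathrm{Gen}(V)\le6MW(V)/\sqrt m$.*

*Proof.* Let $B$ be an independent Brownian motion. For $j\in\mathbb Z$ put $\sigma_j=2^{-j}$, $O_j=V+B(\sigma_j^2)$ and $V_j=\mathbb E[V|O_j]$. Then $(V_j)$ is a martingale. It converges in $L^2$ to $V$ as $j\to\infty$ and to $\mathbb EV$ as $j\to-\infty$. By (F1),
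$$\mathbb E\|V_{j+1}-V_j\|^2\le\mathrm{mmse}(V|O_j)\le2\sigma_j^2I_{\sigma_j}(V).$$

For fixed $v,v'$, Hoeffding's lemma shows that $\mathrm{Gen}(v)-\mathrm{Gen}(v')$ is sub-Gaussian with variance proxy $M^2\|v-v'\|^2/m$. Data processing gives $I(S;O_j,O_{j+1})\le I_{\sigma_{j+1}}(V)$. So for every $s>0$, the Donsker–Varadhan inequality gives
$$\mathbb E[\mathrm{Gen}(V_{j+1})-\mathrm{Gen}(V_j)]\le\frac{I_{\sigma_{j+1}}(V)}s+\frac{sM^2}{2m}\mathbb E\|V_{j+1}-V_j\|^2 .$$
Take $s=\sqrt m/(M\sigma_j)$ and sum over $j$. Since $\mathrm{Gen}$ is $2M$-Lipschitz and $\mathbb E\,\mathrm{Gen}(\mathbb EV)=0$,
$$\mathbb E\,\mathrm{Gen}(V)\le\frac{3M}{\sqrt m}\sum_j\sigma_jI_{\sigma_j}(V)\le\frac{6M}{\sqrt m}W(V).\qquad\square$$

### 4.2. The Information Added by One Outer Step

The next lemma is the core of the upper bound. The coefficient of $I_\sigma(Y)$ in it is exactly one, so it telescopes over any number of steps.

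**Lemma 4.2.** *Let $G$ be $a$-Lipschitz in $x\in\mathcal X$ and $1$-Lipschitz in $y$. Let $(X,Y)$ be finitely valued and $Z=G(X,Y)$. For $0<\sigma_0\le\sigma_1$,*
$$\int_{\sigma_0}^{\sigma_1}\big(I_\sigma(Z)-I_\sigma(Y)\big)\,d\sigma\le16\,aR\sqrt{d\log(\sigma_1/\sigma_0)}.$$

*Proof.* For $\theta\in[0,1]$ let $V_\theta=(\sqrt{1-\theta}\,Y,\sqrt\theta\,Z)$ and $O=V_\theta+\sigma\gamma$. Apply (F1) to each half of $O$, conditionally on the other half. This gives
$$I_\sigma(Z)-I_\sigma(Y)=\int_0^1\frac{\mathrm{mmse}(Z|O)-\mathrm{mmse}(Y|O)}{2\sigma^2}\,d\theta.\tag1$$

Let $\bar Y=\mathbb E[Y|O]$ and $\bar Z=\mathbb E[Z|O]$. Then
$$\|Y-\bar Y\|^2\ge\|Z-G(X,\bar Y)\|^2\ge\|Z-\bar Z\|^2-2\langle Z-\bar Z,\,G(X,\bar Y)-\bar Z\rangle .$$
Since $Z-\bar Z$ is orthogonal to all functions of $O$,
$$\mathrm{mmse}(Z|O)-\mathrm{mmse}(Y|O)\le2\,\mathbb E\langle Z-\bar Z,\,G(X,\bar Y)-G(0,\bar Y)\rangle.\tag2$$

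Put $X^0=0$. For $l\ge1$, let $X^l$ be the point nearest to $X$ in a $2^{-l}R$-net of $\mathcal X$ of size at most $5^{ld}$. Then $\|X^l-X^{l-1}\|\le3\cdot2^{-l}R$, and the label $\Lambda_l=(X^{l-1},X^l)$ has entropy at most $2ld\log5$. Define
$$\delta_l(\sigma,\theta)^2=\mathbb E\big\|\mathbb E[Z|O,\Lambda_l]-\bar Z\big\|^2 .$$
Telescope the right side of (2) along $(X^l)$. In the $l$-th term, condition on $(O,\Lambda_l)$ and use Cauchy–Schwarz. We get
$$\mathrm{mmse}(Z|O)-\mathrm{mmse}(Y|O)\le6aR\sum_{l\ge1}2^{-l}\delta_l(\sigma,\theta).\tag3$$

It remains to bound $\delta_l$ on average over $\sigma$. We have $I(\Lambda_l;O)=I(V_\theta;O)-I(V_\theta;O|\Lambda_l)$, so (F1) gives
$$-\partial_\sigma I(\Lambda_l;O)=\frac{\mathrm{mmse}(V_\theta|O)-\mathrm{mmse}(V_\theta|O,\Lambda_l)}{\sigma^3}\ge\frac{\theta\,\delta_l^2}{\sigma^3}.$$
The quantity $I(\Lambda_l;O)$ stays between $0$ and $2ld\log5$. Hence, by Cauchy–Schwarz,
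$$\int_{\sigma_0}^{\sigma_1}\frac{\delta_l}{\sigma^2}\,d\sigma\le\Big(\int_{\sigma_0}^{\sigma_1}\frac{\delta_l^2}{\sigma^3}d\sigma\int_{\sigma_0}^{\sigma_1}\frac{d\sigma}\sigma\Big)^{1/2}\le\sqrt{\frac{2ld\log5}\theta\log\frac{\sigma_1}{\sigma_0}} .$$
Combine this with (1) and (3), using $\int_0^1\theta^{-1/2}d\theta=2$ and $\sum_l2^{-l}\sqrt l\le\sqrt2$. The resulting constant is $12\sqrt{\log5}<16$. □

### 4.3. Proof of Theorem 3.3

*Proof.* Two schedules give outputs at distance at most
$$\sum_ta_t\|x_t-x_t'\|\le\Big(\sum_t\bar aa_t\|x_t-x_t'\|^2\Big)^{1/2}.$$
So $Y_T$ is a $1$-Lipschitz function of $(\sqrt{\bar aa_t}\,X_t)_t$. Let $\sigma_1=\bar aR/\sqrt d$. By (F3), (F2) and $\log(1+s)\le\min\{s,4s^{1/4}\}$,
$$I_\sigma(Y_T)\le\frac d2\sum_t\log\Big(1+\frac{a_t\sigma_1^2}{\bar a\sigma^2}\Big)\le\min\Big\{\frac{d\sigma_1^2}{2\sigma^2},\ 2dN\sqrt{\frac{\sigma_1}\sigma}\Big\}.\tag4$$

Note that $N\ge1$, and take $\sigma_0=\sigma_1/N^2$. By (4), the ranges $\sigma\le\sigma_0$ and $\sigma\ge\sigma_1$ contribute at most $4d\sigma_1$ and $d\sigma_1/2$ to $W(Y_T)$. On $[\sigma_0,\sigma_1]$, sum Lemma 4.2 over $t$ and use $I_\sigma(Y_0)=0$. This range contributes at most $16\bar aR\sqrt{2d\log N}$. □

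### 4.4. Proofs of Proposition 3.2 and Theorem 3.4

*Proof.* By continuity and monotone convergence, it suffices to take the supremum over a finite set of schedules. Let $(X_t)$ be a maximizing schedule and $Y_T$ its output. Lemma 4.1 and (F2) bound the expected supremum by
$$\frac{6M}{\sqrt m}\Big(\frac\pi2R\sqrt d+W(Y_T)\Big).$$

One gradient step is $(1-\alpha_y\mu)$-Lipschitz in $y$ and $\alpha_y\nu$-Lipschitz in $x$. Hence $G$ is $Q$-Lipschitz in $y$ and $a$-Lipschitz in $x$, where
$$Q=(1-\alpha_y\mu)^K,\qquad a=\alpha_y\nu\sum_{k<K}(1-\alpha_y\mu)^k,\qquad a\sum_{t<T}Q^t\le A.$$
For cold-start, $Y_T=G(X_{T-1},y_0)$. So (F2) and (F3) give $W(Y_T)\le\frac\pi2AR\sqrt d$, which proves Proposition 3.2.

For warm-start we may assume $Q>0$, since otherwise the strategies coincide. The vectors $Q^{T-t}Y_t$ satisfy the hypotheses of Theorem 3.3 with $a_t=aQ^{T-1-t}$. Here $\bar a\le A$, and
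$$N\le\sum_{t<T}Q^{t/4}\le\min\Big\{T,\,1+\frac4{\alpha_y\mu K}\Big\}\le1+4n.$$
This proves Theorem 3.4. □

### 4.5. A Convex Potential That Copies Many Codewords at Once

In the hard instance, the inner variable stores $J$ codewords at geometrically decreasing radii and repeatedly copies them at twice the amplitude. Driving all $J$ copies directly with $x$ would multiply $\nu$ by $\sqrt J$. We instead let the stored codewords drive the copying. The $k$-th part of $x$ then has a large effect only at points that lie on codewords at levels $1,\dots,k-1$ and off them at level $k$. These regions are essentially disjoint, so all levels share one Lipschitz budget.

Let $\eta=1/100$. Fix smooth radial functions $\phi,\zeta$ with values in $[0,1]$ and the same profiles in every dimension, such that:

- $\phi=1$ near $0$, and $\phi(P)=0$ for $\|P\|\ge\eta/4$;
- $\zeta(P)=1$ for $\|P\|\le1+\eta/2$, and $\zeta(P)=0$ for $\|P\|\ge1+\eta$.

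Their first two derivatives have dimension-free bounds. Put $\Gamma(w)=w\,\zeta(w/C)$ with $C$ large. Then $\Gamma(w)=w$ for $\|w\|\le2$, both $\Gamma$ and $D\Gamma$ are bounded by universal constants, and $\|D^2\Gamma\|\le\frac12$.

**Lemma 4.3.** *For every set $E$ of unit vectors with mutual distances at least $1$, there is a smooth convex function $\psi_E$ such that:*

a) *$\nabla\psi_E(u)=0$ for every unit vector $u$ at distance at least $1$ from $E$;*

b) *$\nabla^2\psi_E\succeq I$ within distance $\eta/4$ of $E$, and $\nabla^2\psi_E\preceq CI$ everywhere;*

c) *$\psi_E-\psi_\emptyset$ and its gradient are bounded by $C$.*

*Proof.* Let $F$ be smooth and zero on $(-\infty,0]$, with $0<F''\le1$ on $(0,\infty)$. For $r\ge1$, the Hessian of $F(\|P\|-r)$ has eigenvalues $F''$ and $F'/\|P\|$. They lie in $[0,1]$ and are positive when $\|P\|>r$. Set
$$\psi_E(P)=C'\Big[\zeta(P)\sum_{u\in E}F(\|P+u\|-2+\eta)+C''F(\|P\|-1)\Big].$$

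If $\|P\|\le1+\eta$ and $\|P+u\|\ge2-\eta$, the parallelogram law gives $\|P-u\|^2\le8\eta+\eta^2<0.09$. So on the support of $\zeta$ the summands have disjoint supports, each within distance $0.3$ of its own $u$. This proves a), c) and the upper bound in b).

The first term has a bounded Hessian, which is positive semidefinite outside the shell $1+\eta/2\le\|P\|\le1+\eta$. A large universal $C''$ therefore makes $\psi_E$ convex. Within distance $\eta/4$ of $u\in E$ we have $\zeta=1$ and $|\,\|P+u\|-2\,|\le\eta/4$. A large universal $C'$ then gives the lower bound in b). □

Let $b,J\ge1$ be integers, and let $\lambda\ge2$ be a universal integer fixed below. For $1\le k\le J$, the Gilbert–Varshamov bound gives a set $\mathcal C_k\subset\mathbb R^{b\lambda^{2k}}$ of sign vectors, scaled to unit norm, with
$$\|u-u'\|\ge1\quad(u\ne u'),\qquad\log|\mathcal C_k|\ge b\lambda^{2k}/8.$$
Split $u\in\mathcal C_k$ into $\lambda^{2k}$ blocks of length $b$. Let $u[i]$ be $\lambda^k$ times the $i$-th block. It is a unit vector in $\mathcal A=\{\pm b^{-1/2}\}^b$.

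For $P_k\in\mathbb R^{b\lambda^{2k}}$, put $\chi_k=\sum_{u\in\mathcal C_k}\phi(P_k-u)\in[0,1]$ and $\chi_{<k}=\chi_1\cdots\chi_{k-1}$. By telescoping,
$$\sum_k\chi_{<k}(1-\chi_k)\le1.\tag5$$

**Lemma 4.4.** *Let $\Delta>0$, $N_k=\Delta\lambda^{-2k}$, $r_k\in[\frac1{16},\frac12]\,\Delta\lambda^{-k}$ and $1\le i_k\le\lambda^{2k}$. There are smooth functions $U_\xi(p,w)$ of $p_k\in\mathbb R^{b\lambda^{2k}}$ and $w_k\in\mathbb R^b$, $k\le J$, indexed by $\xi\in\mathcal A^J$, such that:*

a) *$0\preceq\nabla^2U_\xi\preceq(C/N_J)I$;*

b) *$\|\nabla U_\xi-\nabla U_{\xi'}\|\le C$ and $|U_\xi-U_{\xi'}|\le C\Delta$ everywhere;*

c) *if for every $k$ we have $\|w_k\|\le N_k$ and $p_k=r_ku_k$ with $u_k\in\mathcal C_k$ and $u_k[i_k]=\xi_k$, then*
$$\nabla_pU_\xi=p/\Delta,\qquad\nabla_{w_k}U_\xi=w_k/N_k-\xi_k.$$

*Proof.* Let $P_k=p_k/r_k$ and $E_k=\{u\in\mathcal C_k:u[i_k]\ne\xi_k\}$. Define
$$h_k=\chi_{<k}\Big[\xi_k+\sum_{u\in E_k}\phi(P_k-u)(u[i_k]-\xi_k)\Big]=\chi_{<k}\Big[(1-\chi_k)\xi_k+\sum_{u\in\mathcal C_k}\phi(P_k-u)u[i_k]\Big]$$
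and, with $C_1$ chosen in (6),
$$U_\xi=\frac{\|p\|^2}{2\Delta}+\sum_k\Big[\frac{\|w_k\|^2}{2N_k}-N_k\big\langle\Gamma(w_k/N_k),h_k\big\rangle+C_1N_k\psi_{E_k}(P_k)\Big].$$
Near a point as in c) we have $h_k\equiv\xi_k$, and at that point $\nabla\psi_{E_k}(P_k)=0$. This proves c).

*Proof of a).* Let primes denote derivatives along a direction $(\dot p,\dot w)$. Put $t_k=\|\dot p_k\|/r_k$ and $\bar t_k=\sum_{j<k}t_j$. Let $t_k^*=t_k$ if $P_k$ is within $\eta/4$ of $E_k$, and $t_k^*=0$ otherwise.

Every factor of $h_k$ has norm at most $1$. So the first formula for $h_k$ gives $\|h_k'\|\le C(\bar t_k+t_k^*)$ and $\|h_k''\|\le C(\bar t_k+t_k^*)^2$. Therefore
$$\begin{aligned}\big|(N_k\langle\Gamma(w_k/N_k),h_k\rangle)''\big|&\le\frac{\|\dot w_k\|^2}{2N_k}+C\|\dot w_k\|(\bar t_k+t_k^*)+CN_k(\bar t_k+t_k^*)^2\\&\le\frac{\|\dot w_k\|^2}{N_k}+C_1N_k\big(\bar t_k^{\,2}+t_k^{*2}\big),\end{aligned}\tag6$$
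where $C_1$ is universal and independent of $\lambda$. Lemma 4.3 b) gives $(\psi_{E_k}(P_k))''\ge t_k^{*2}$. Hence
$$U_\xi''\ge\|\dot p\|^2/\Delta-C_1\sum_kN_k\bar t_k^{\,2}.$$
We have $\sqrt{N_k}\,t_j\le16\Delta^{-1/2}\lambda^{j-k}\|\dot p_j\|$. Young's convolution inequality then gives
$$\sum_kN_k\bar t_k^{\,2}\le\frac{256\,\|\dot p\|^2}{(\lambda-1)^2\Delta}.$$
Fix $\lambda$ with $(\lambda-1)^2\ge256C_1$. Then $U_\xi''\ge0$. The same estimates give $U_\xi''\le C\|\dot p\|^2/\Delta+2\sum_k\|\dot w_k\|^2/N_k$, which proves a).

*Proof of b).* By the second formula for $h_k$,
$$U_\xi-U_{\xi'}=\sum_kN_k\Big[\chi_{<k}(1-\chi_k)\big\langle\Gamma(w_k/N_k),\xi_k'-\xi_k\big\rangle+C_1(\psi_{E_k}-\psi_{E_k'})(P_k)\Big].$$
Its absolute value is at most $C\sum_kN_k\le C\Delta$. Its gradient in $w$ has norm at most $C$, by (5). Its gradient in $p$ has norm at most $C\sum_kN_k\sum_{j\le k}r_j^{-1}\le C\sum_k\lambda^{-k}\le C$. □

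### 4.6. Reaching a Product of Codes

**Lemma 4.5.** *There is a universal integer $C_2$ with the following property. Let $D$ be a positive multiple of $C_2(2\lambda^2)^JK$. Then there are a multiple $\tau\le3D$ of $K$, radii $\rho_k\in[\frac12,1]\,D\lambda^{-k}$, and smooth functions $U_{j,\xi}$ for $0\le j<\tau$ and $\xi\in\mathcal A^J$, such that:*

a) *$0\preceq\nabla^2U_{j,\xi}\preceq\frac14I$, $\|\nabla U_{j,\xi}-\nabla U_{j,\xi'}\|\le C$ and $|U_{j,\xi}-U_{j,\xi'}|\le CD$;*

b) *for every $(u_k)\in\prod_k\mathcal C_k$ there are letters $\xi(j)$, changing only at multiples of $K$, for which the recursion $y\leftarrow y-\nabla U_{j,\xi(j)}(y)$ started at $0$ ends with $(\rho_ku_k)_k$ in a fixed group of coordinates.*

*Proof.* The variable $y$ consists of registers $y^{(0)},\dots,y^{(J)}\in\bigoplus_k\mathbb R^{b\lambda^{2k}}$. Stage $l$ writes register $y^{(l)}$. Stage $0$ has length $\Delta=D$, and stage $l\ge1$ has length $\Delta=2^{l-J}D$. The total length $\tau$ is at most $3D$.

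Level $k$ divides each stage into $\lambda^{2k}$ windows of length $N_k=\Delta\lambda^{-2k}$, a multiple of $C_2K$. At a given step, let $i_k$ be the index of the current window, and let $w_k$ be the $i_k$-th block of $y^{(l)}_k$. The letter used at this step is $\xi=(u_k[i_k])_k$.

In stage $0$ use the potential
$$\sum_k\Big[\frac{\|w_k\|^2}{2N_k}-2^{-J}N_k\langle\Gamma(w_k/N_k),\xi_k\rangle\Big].$$
With the window lengths of stage $l$, define
$$\rho^{(l)}_k=2^{l-J}D\lambda^{-k}\big(1-(1-1/N_k)^{N_k}\big)\in[\tfrac12,1]\cdot2^{l-J}D\lambda^{-k}.$$
After $i$ steps of stage $l\ge1$, use Lemma 4.4 with $p=y^{(l-1)}$ and $r_k=\rho_k^{(l-1)}(1-1/\Delta)^i$. These radii lie in the required range because $(1-1/\Delta)^i\ge\frac14$. None of the potentials depends on $(u_k)$, and a) holds when $C_2$ is large.

We claim that stage $l$ ends with $y^{(l)}_k=\rho_k^{(l)}u_k$. In stage $0$, each block starts at $0$ and undergoes $N_k$ updates $w_k\leftarrow(1-1/N_k)w_k+2^{-J}u_k[i_k]$. This gives the claim for $l=0$.

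In stage $l\ge1$, induction and Lemma 4.4 c) show that the updates are
$$p\leftarrow(1-1/\Delta)p,\qquad w_k\leftarrow(1-1/N_k)w_k+u_k[i_k].$$
They preserve $p_k=r_ku_k$ and $\|w_k\|\le N_k$, and they give the claim for stage $l$. Take $\rho_k=\rho_k^{(J)}$. □

### 4.7. Proof of Theorem 3.5

*Proof.* Let $J=\min\{d,\lfloor c\log n\rfloor\}$ and $b=\lfloor d/J\rfloor$. For small $c$ and $n\ge C$, we have $J\ge1$ and $C_2(2\lambda^2)^J\le n/8$. Apply Lemma 4.5 with an admissible $D\in[Kn/8,Kn/4]$. Then $\tau\le3Kn/4\le K(T-2)$ and $b\lambda^{2J}\le dn\le m$.

**Step 1: letters become hyperparameters.** Let $q=1-2/(Kn)$ and $v=c_1\nu R/L$. Put
$$V_{j,\xi}(y)=v^2q^{2j+1}U_{j,\xi}\big(y/(vq^j)\big).$$
The $j$-th iterate of $y\leftarrow qy-\nabla V_{j,\xi(j)}(y)$ is $vq^j$ times the $j$-th iterate in Lemma 4.5. Since $q^\tau\ge\frac18$, the last register ends at
$$y^{(J)}_k=\bar r_ku_k,\qquad\bar r_k:=vq^\tau\rho_k\in[\tfrac1{16},1]\cdot vD\lambda^{-k}.\tag7$$

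There are $2^{bJ}\le2^d$ letters. By a volume argument, we can assign them points $x_\xi$ with $\|x_\xi\|\le R/2$ and mutual distances at least $R/4$. Fix a letter $\xi^\circ$ and set
$$V_j(x,y)=V_{j,\xi^\circ}(y)+\sum_\xi\phi\Big(\frac{x-x_\xi}R\Big)\big(V_{j,\xi}-V_{j,\xi^\circ}\big)(y).$$
For each $x$ this is a convex combination of the $V_{j,\xi}$. It equals $V_{j,\xi}$ for $x$ in an open ball $\Omega_\xi\subset\mathcal X$ around $x_\xi$. For small $c_1$, Lemma 4.5 a) gives
$$0\preceq\nabla_{22}^2V_j\preceq\tfrac14I,\qquad\|\nabla^2_{12}V_j\|\le\frac{Cv}R\le\frac\nu{8L},\qquad\|\nabla_{11}^2V_j\|\le\frac{Cv^2D}{R^2}\le\frac{\nu^2Kn}{4L^2}.\tag8$$

**Step 2: a single inner objective.** Add a scalar inner coordinate $s$, which acts as a clock, and start from $(y,s)=(0,s_0)$. Choose smooth functions $\omega_j:\mathbb R\to[0,1]$, $0\le j<\tau$, with disjoint compact supports. We require $\omega_j=1$ near $q^{KT-\tau+j}$, and $\omega_j=0$ near every other $q^i$ with $0\le i\le KT$. Let $\zeta_H(y)=\zeta(\log(1+\|y\|^2)/H)$, and define
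$$\frac{g(x,y,s)}L=\frac{\|y\|^2+s^2}{Kn}+\sum_j\omega_j(s/s_0)\,\zeta_H(y)\,V_j(x,y).$$

For $H\ge1$ and $i=1,2$, we have $\|\nabla^i\zeta_H\|\le CH^{-1}(1+\|y\|)^{-i}$. As functions of $y$, $V_j$ grows at most quadratically, $\nabla_2V_j$ grows at most linearly, and $\nabla_1V_j$ is bounded. Hence $\nabla^2(\zeta_HV_j)-\zeta_H\nabla^2V_j\to0$ uniformly as $H\to\infty$. Once $H$ is fixed, $\zeta_HV_j$ and its derivatives are bounded. So the Hessian terms in which $\omega_j$ is differentiated tend to $0$ uniformly as $s_0\to\infty$.

Choose $H$ and then $s_0$ so that these errors total at most $\min\{1/(Kn),\nu/(8L)\}$. Take $H$ large enough also that $\zeta_H=1$ near the finitely many trajectories of Step 1. By (8), the Hessian of $g$ in $(y,s)$ then lies between $\frac L{Kn}I\succeq\mu I$ and $\frac L2I$, and the mixed block has norm at most $\nu/4$. Thus Assumption 3.1 b) and c) hold. The third derivatives of $g$ are bounded. If $\nu^2\le\mu L$, the $x$-block has norm at most $L/4$, so $\|\nabla^2g\|\le L$.

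Each $\omega_j$ is constant near each $q^i$, so after $i$ inner steps the clock reads $q^is_0$. The variable $y$ stays at $0$ for $KT-\tau$ steps and then follows the recursion of Step 1. Consequently (7) holds whenever each of the last $\tau/K$ hyperparameters $x_t$, $t<T$, lies in the ball $\Omega_\xi$ of its required letter. This places no condition on $x_0$ or $x_1$.

**Step 3: the validation loss.** Let $z=(z_{k,u})_{k\le J,\,u\in\mathcal C_k}$ consist of independent uniform signs. With $P_k=y_k^{(J)}/\bar r_k$, define
$$\ell_0(y;z)=c_2M\sum_k\bar r_k\,\chi_{<k}\sum_{u\in\mathcal C_k}z_{k,u}\,\phi(P_k-u).$$

The bumps have disjoint supports and $\sum_{k\ge j}\bar r_k\le C\bar r_j$. So the gradient in $y_j^{(J)}$ has norm at most $Cc_2M\chi_{<j}\|\nabla\chi_j\|$. The function $1-\chi_j$ is nonnegative with bounded Hessian, so $\|\nabla\chi_j\|^2\le C(1-\chi_j)$. Now (5) gives $\|\nabla\ell_0\|\le Cc_2M$. Also
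$$\|\nabla^2\ell_0\|\le Cc_2M\sum_k\bar r_k\Big(\sum_{j\le k}\bar r_j^{-1}\Big)^2\le\frac{Cc_2M}{\bar r_J}\le\frac{Cc_2M}v .$$
For small $c_2$, the loss $\ell_0$ is therefore $M/2$-Lipschitz, and it is $L/2$-smooth if $M\le\nu R$.

The population mean of $\ell_0$ is zero. Let $u_k(S)\in\mathcal C_k$ minimize the empirical mean $\bar z_{k,u}$, with ties broken in a fixed order. We use the standard fact that the maximum of $N\ge2$ independent averages of $m$ signs has expectation at least $c\min\{1,\sqrt{\log N/m}\}$. At the point (7) with $u_k=u_k(S)$, the expected gap is
$$c_2M\sum_k\bar r_k\,\mathbb E\max_u(-\bar z_{k,u})\ge cM\sum_kvD\lambda^{-k}\sqrt{\frac{b\lambda^{2k}}m}\ge c\,AMR\sqrt{\frac{dJ}m}.\tag9$$
The last step uses $vD\ge cAR$ and $b\ge d/(2J)$.

**Step 4: ITD and AID reach this point.** On every $\Omega_\xi$ we have $\nabla^2_{12}g=0$. There both methods reduce to $x_{t+1}=x_t-\alpha_x\nabla_1f$.

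Enumerate the finite sample space, and put $\iota(z)=(m+1)^{-i}$ when $z$ is its $i$-th element. The sample mean $\bar\iota(S)\in(0,1)$ determines the empirical distribution, hence all the $u_k(S)$. Let $x_0=x_{\xi^\circ}$ and $x_1(S)=x_0+\bar\iota(S)e$, where $e\ne0$ is a vector with $x_0+e\in\Omega_{\xi^\circ}$.

For each $2\le t\le T$ and each value of $\bar\iota(S)$, choose $x_t(S)$ in the ball $\Omega_\xi$ required in Step 2, or in $\Omega_{\xi^\circ}$ if no letter is required. Make the choices so that all these finitely many points, including $x_0$ and the $x_1(S)$, are distinct.

There are smooth compactly supported functions $\Phi_0,\Phi_1$ that vanish at all these points and satisfy
$$\nabla\Phi_0(x_0)=0,\qquad\nabla\Phi_1(x_0)=-e,$$
$$\nabla\Phi_0(x_t(S))=x_t(S)-x_{t+1}(S),\qquad\nabla\Phi_1(x_t(S))=0\qquad(1\le t<T).$$
Define
$$\ell(x,y;z)=\ell_0(y;z)+\alpha_x^{-1}\big(\Phi_0(x)+\iota(z)\Phi_1(x)\big).$$
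This loss is bounded. For large $\alpha_x$ it is $M$-Lipschitz, and it is $L$-smooth if $M\le\nu R$. By induction on $t$, both methods produce exactly the iterates $x_t(S)$. The added term vanishes at $x_T(S)$, so their expected gap is (9). □

### 4.8. Proof of Corollary 3.7

*Proof.* The proof of Lemma 4.1 applies to the process $y\mapsto\langle\gamma,y\rangle$, with $M/\sqrt m$ replaced by $1$. Theorem 3.3 with $a_t=1$ then gives the upper bound.

For the lower bound, take Steps 1–2 of Section 4.7 with $K=1$, $\mu=0$ and $\nu=L$. The reachable set has a coordinate projection containing $\prod_k\bar r_k\mathcal C_k$. Sudakov's inequality, applied to each factor, bounds its width below by $c\sum_k\bar r_k\sqrt{\log|\mathcal C_k|}\ge cT\sqrt{dJ}$. □

## 5. Discussion of Earlier Work

Stability on validation data was introduced by Bao et al. (2021). It was developed for stochastic and AID-based methods by Zhang et al. (2024) and Chen et al. (2024). The comparison of warm-start with cold-start is due to Zhou et al. (2026) and the source note. Stability bounds do not depend on $d$, so they can be smaller than ours for short runs. Wang et al. (2024) prove lower bounds on stability, whereas Theorem 3.5 bounds the gap itself. Vicol et al. (2022) observed that warm-start can leak validation information into an overparameterized model through few hyperparameters. Corollary 3.6 gives the worst-case size of this effect for strongly convex inner problems.

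Treating the schedule as one parameter vector amounts to integrating the first bound in (4). This gives $\sqrt n$ in place of $\sqrt{\log n}$. The Gaussian chain rule of Maurer (2014) loses a constant factor at each composition.

Several tools are borrowed.

- The link between $W$ and suprema of processes comes from Liu (2025), Zadik (2026), and Khribch & Chérief-Abdellatif (2026). Lemma 4.1 is a version of these results and of Asadi et al. (2018), and is not new.
- Evaluating a map at the posterior mean appears in the proof of (F3) by Aishwarya & Li (2024). Lemma 4.2 treats a contraction selected by a variable that may depend arbitrarily on its input.
- A loss with one random bit per codeword follows Feldman (2016).
- Encoding the sample in an iterate, as in Step 4, is a device from lower bounds for gradient descent (Schliserman et al., 2025).

To our knowledge, Lemmas 4.2, 4.4 and 4.5 and the resulting rate are new.

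## 6. Discussion on the Scope of the Lower Bound

The bounds match when $d\ge\log n$. For smaller $d$, the effective number of hyperparameters lies between $d^2$ and $d\log n$, up to constants, and we do not determine it.

The hard instance depends on $K$, $T$ and $m$. It uses a distant inner initialization and a very large outer step size. Neither is restricted in Theorem 3.4 or in the hypotheses of the source note's stability theorems. We do not know whether the logarithm survives under a near-optimal initialization, under a small outer step, or under joint $L$-smoothness with $\nu^2\gg\mu L$.

The source note suggests reducing $K$ to improve warm-start. In the worst-case rate, this helps only by reducing $A=\nu\min\{\alpha_yKT,1/\mu\}$, which amounts to stopping the inner training early. At a fixed total $KT$, reducing $K$ leaves $A$ unchanged and increases $\log n$.
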